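# How Much Dependence Can Synergistic Graph Fusion Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask when the gain from fusing graphs on $n$ shared vertices survives unknown dependence between the graphs. Each graph follows a block model with a fixed number of classes, and dependence is measured by the total correlation $D$ of the graphs given the labels. For a fixed number of binary graphs with a common block pattern, diverging degrees and signal-to-noise ratios of constant order, we determine the minimax risk up to an arbitrarily small change of signal strength. The strengths add when $D=o(n)$, and only the largest one counts when $D/n\to\infty$. This holds for squared error on the edge probabilities. It also holds for vertex classification, given a positive fraction of training labels and a rank condition. The tolerance of $o(n)$ dependence extends to different patterns and bounded degrees. Finally, for arbitrary binary or weighted block models without training labels, we prove that any number of uniformly uninformative graphs can be coupled to remain uninformative together. The lower bounds come from simulating every graph from one short list of candidate labelings.

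## 1. Introduction

It is common to observe several graphs on one vertex set, such as different scans of a brain or different kinds of contact among the same people. The usual reason to combine them is that weak evidence from several sources may add up to strong evidence. These graphs are rarely independent given the vertex labels, and their dependence is rarely known.

Shen, Priebe, Larson and Trinh [1] proposed graph fusion embedding and studied its synergistic effect, whereby more graphs should give equal or better classification. A distinctive feature of their model is that it specifies each graph separately and leaves the joint law free. Their block probabilities are fixed as $n$ grows, so one graph already separates any two classes that it distinguishes at all. The substantive question arises with weaker signals, where every graph leaves a nontrivial error. How much of the gain from fusion can then be guaranteed without knowing the joint law?

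Existing sharp results at this signal level assume conditional independence. For two classes, signal-to-noise ratios then add. Ma and Nandy [2] obtained the optimal squared error for diverging degrees, extending the single-graph formula of [3], and the threshold for bounded degrees is in [4, 5]. Dependent layers have been studied at stronger signals, under specific forms of dependence [6, 7]. The closest work on arbitrary dependence is by de Oliveira, Ishii and Lin [8], who show that the best single source is minimax for a decision with two states and two actions. A labeling problem has exponentially many states, so that theorem does not apply. Measuring synergy against the least informative coupling also underlies [9].

To answer the question, we bound the total correlation $D$ of the graphs given the labels and allow every joint law within the bound. We prove three theorems.

1. For finitely many regular binary block models (Section 3.1), $D=o(n)$ costs no more than erasing an arbitrarily small fraction of the entries.
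2. If these graphs also share a block pattern and have diverging degrees, the minimax risk is that of one graph of strength $\sum_m\lambda_m$ when $D=o(n)$, and of strength $\max_m\lambda_m$ when $D/n\to\infty$. Both statements hold up to an arbitrarily small change of strength.
3. For arbitrary block models without training labels, recovery better than chance under every coupling requires that the best single graph already permit it. The number of graphs is unrestricted, and the single-graph threshold need not be known.

The main new tool is a *lineup*: a list of candidate labelings, one of them true, from which all the graphs can be generated without knowing which one is true. We construct it by steering posterior samples until their contingency table equals a prescribed table exactly, while each sample keeps its exact law.

Several ingredients are borrowed. These are the entry-by-entry comparison of [3], small side information as in [10, 11], and Nummelin splitting [12]. Prescribing a table exactly is in the spirit of Frankl and Rödl [13]. All proofs are in the appendix.

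## 2. Model

### 2.1 Graphs and Labels

The labels $Y_1,\dots,Y_n\in[K]$ are i.i.d. from a fixed prior $\pi$ with all $\pi_k>0$. For a fixed $\alpha\in[0,1)$, the first $\lfloor\alpha n\rfloor$ vertices are training vertices, whose labels every estimator sees. The others are test vertices.

Given $\mathbf Y$, the undirected graph $\mathbf A_m$, $m=1,\dots,M$, has independent entries
$$\mathbf A_m(u,v)\sim F_m(Y_u,Y_v),\qquad u<v.$$
Here $F_m(k,l)=F_m(l,k)$ are laws on a standard Borel space, and they may depend on $n$.

### 2.2 Dependence Between Graphs

A *coupling* is a joint law $Q$ of $(\mathbf Y,\mathbf A_1,\dots,\mathbf A_M)$ under which each $(\mathbf Y,\mathbf A_m)$ has the law above. Let $P$ be the coupling with conditionally independent graphs. The *dependence* of $Q$ is
$$D(Q)=\mathrm{KL}(Q\,\|\,P).$$
For two graphs, this is the conditional mutual information $I(\mathbf A_1;\mathbf A_2\mid\mathbf Y)$.

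## 3. Theory on Binary Graphs

### 3.1 The Stochastic Block Model

In this section $M$ is fixed, and $F_m(k,l)$ is Bernoulli with mean
$$\mathbf B_m(k,l)=p_m+\beta_m\sqrt{\frac{p_m(1-p_m)}{n}}\;\mathbf R_m(k,l).\tag{1}$$
The *pattern* $\mathbf R_m$ is a fixed symmetric matrix, while $p_m$ and $\beta_m$ may depend on $n$. We call the graphs *regular* if each $\beta_m$ converges to a nonzero limit and, for a constant $c>0$,
$$c/n\le p_m\le 1/2,\qquad \mathbf B_m(k,l)\ge c\,p_m .$$
The *strength* of graph $m$ is $\lambda_m=\lim\beta_m^2$. Regular graphs range from bounded degree to dense, and may be assortative or disassortative.

Both theorems of this section hold for each of the following losses.

- **Link loss:** the squared error in predicting $\mathbf R_m(Y_u,Y_v)$, averaged over $m$ and over pairs of distinct test vertices.
- **Classification loss:** the fraction of misclassified test vertices. For this loss we always assume that $\alpha>0$ and that the $K$ rows of $[\mathbf R_1,\dots,\mathbf R_M]$ are affinely independent.

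The planted partition pattern $\mathbf R(k,l)=\mathbf 1\{k=l\}$ satisfies the rank condition for every $K$.

Write $L_n(\mathcal O)$ for the Bayes risk given an observation $\mathcal O$, and $L_n(Q)$ for the Bayes risk given all the graphs under $Q$. For $D\in[0,\infty]$, define
$$L_n^*(D)=\inf_{\text{estimators}}\ \sup_{Q:\,D(Q)\le D}E_Q[\text{loss}]=\max_{Q:\,D(Q)\le D}L_n(Q).$$
Estimators may be randomized. They know the marginal models but not $Q$. The second equality is the minimax theorem, since the admissible couplings form a compact convex set.

### 3.2 Tolerance of Weak Dependence

Let $P^\varepsilon$ denote conditionally independent graphs in which each entry of each graph is erased independently with probability $\varepsilon$.

**Theorem 1.** *Suppose the graphs are regular and $D_n=o(n)$. For every $\varepsilon>0$,*
$$L_n(P)\le L_n^*(D_n)\le L_n(P^\varepsilon)+o(1).$$

Thus a single estimator obtains essentially the full benefit of independent graphs under every dependence of size $o(n)$.

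### 3.3 The Synergistic Effect

Suppose now that all the patterns equal $\mathbf R$. Let $\bar L_n(\lambda)$ be the Bayes risk of one graph with pattern $\mathbf R$, $p=1/2$ and $\beta=\sqrt\lambda$.

**Theorem 2.** *Suppose the graphs are regular, have a common pattern, and satisfy $np_m\to\infty$ for all $m$. Set*
$$\lambda=\begin{cases}\lambda_1+\dots+\lambda_M,&\text{if }D_n/n\to0,\\ \max(\lambda_1,\dots,\lambda_M),&\text{if }D_n/n\to\infty.\end{cases}$$
*In either case, for every $\varepsilon\in(0,\lambda)$,*
$$\bar L_n(\lambda+\varepsilon)-o(1)\le L_n^*(D_n)\le\bar L_n(\lambda-\varepsilon)+o(1).$$

The second case includes unrestricted dependence. It says that no fusion method can guarantee more than the best single graph provides, up to the $\varepsilon$ in strength. Little dependence is needed for this. With $D_n=n\log\log n$, the average dependence among the $M$ entries of one vertex pair is $O(n^{-1}\log\log n)$.

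For two classes the risk is explicit. Let $Z$ be standard normal, and let $\gamma(\lambda)$ be the largest nonnegative solution of $\gamma=\lambda E\tanh^2(\gamma+\sqrt\gamma Z)$.

**Corollary 1.** *In Theorem 2, take two equally likely classes, $\alpha=0$, $\mathbf R(k,l)=2\cdot\mathbf 1\{k=l\}-1$, and the link loss. Then*
$$L_n^*(D_n)\to1-\gamma(\lambda)^2/\lambda^2 .$$

For example, let every graph have strength $1$. The limiting risk under $o(n)$ dependence tends to zero as $M$ grows. When $D_n/n\to\infty$, it equals the trivial value $1$ for every $M$.

## 4. Extension to General Graphs

### 4.1 Uninformative Graphs

We now take $\alpha=0$ and allow arbitrary laws $F_m(k,l)$ and an arbitrary number of graphs $M=M_n$. Define the *advantage* of an observation by
$$\mathrm{adv}(\mathcal O)=\sup_{\hat V}\,E\max_k\Big|\frac1n\sum_{v\in\hat V}\big(\mathbf 1\{Y_v=k\}-\pi_k\big)\Big|,$$
where $\hat V\subseteq[n]$ is a possibly randomized function of $\mathcal O$. The observation is *uninformative* if its advantage tends to zero. In that case, no set of vertices that it selects has a class composition appreciably different from chance.

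### 4.2 Recovery under Arbitrary Dependence

**Theorem 3.** *Let $\alpha=0$. There are couplings under which $(\mathbf A_1,\dots,\mathbf A_M)$ is uninformative if and only if*
$$\max_m\mathrm{adv}(\mathbf A_m)\to0.$$
*In that case, for any $\omega_n\to\infty$, the couplings can be chosen with $D(Q)\le Mn\omega_n$ for all large $n$.*

The theorem applies up to the information-theoretic threshold of each graph, including critical cases, for any $K$ and any prior. Together with Theorem 1, it gives both thresholds for sparse two-class graphs.

**Corollary 2.** *Take the labels and loss of Corollary 1, with $M$ fixed. Let graph $m$ have edge probabilities $a_m/n$ within classes and $b_m/n$ between classes, where $a_m>b_m>0$ are fixed. Then $\lambda_m=(a_m-b_m)^2/(2(a_m+b_m))$, and the following hold.*

1. *If $D_n=o(n)$, then $\limsup L_n^*(D_n)<1$ when $\sum_m\lambda_m>1$, and $L_n^*(D_n)\to1$ when $\sum_m\lambda_m<1$.*
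2. *If $D_n/n\to\infty$, then $\limsup L_n^*(D_n)<1$ when $\max_m\lambda_m>1$, and $L_n^*(D_n)\to1$ otherwise.*

## 5. Examples

### Example 1

The couplings in Theorem 3 cannot in general be built one vertex pair at a time. Take two equally likely classes and $1<a<2$. Let $\mathbf A_1$ have edges only within classes and $\mathbf A_2$ only between classes, each with probability $a/n$. Each graph has mean degree below one and is uninformative.

Given $\mathbf Y$, one of the two entries of every pair is surely zero. So $P$ is the only coupling that is conditionally independent across pairs. Under $P$, the union has mean degree $a>1$, and the labels on its giant component are determined up to a swap. Theorem 3 nevertheless provides a coupling that hides them.

### Example 2

With different patterns, an uninformative graph can be guaranteed to help an informative one. Take four equally likely classes. Let $\mathbf A_1$ have edge probability $1/2$ inside the union of classes $1,2$ and inside the union of classes $3,4$, with no other edges. Its best accuracy, up to relabeling, tends to $1/2$.

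Let $\mathbf A_2$ join vertices of different classes with probability $8/n$. Its mean degree is $d=6$, and its second eigenvalue is $\theta=-1/3$. The symmetric $K$-class model is undetectable when $d\theta^2<2\log(K-1)/(K-1)$ [14, Theorem 1]. This holds here, so $\mathbf A_2$ is uninformative.

Under every coupling, with high probability, the components of $\mathbf A_1$ reveal the two unions. On each union, $\mathbf A_2$ is a random bipartite graph of mean degree $2$. Two-coloring its giant component labels more than $79\%$ of the vertices correctly, up to relabeling.

## 6. Discussion

For regular graphs with a common pattern and diverging degrees, the order of dependence that separates full synergy from none is $n$. This is the order of the entropy of the labels, and it is much smaller than the entropy of the graphs.

Several questions remain. We do not determine the risk when $D_n$ is of exact order $n$. Under strong dependence, we give only the recovery threshold for bounded degrees or different patterns, and Example 2 shows that the full answer must be more involved. The degree-corrected and latent position models of [1] are not covered. Finally, the minimax estimators use the marginal parameters and are not shown to be efficiently computable.

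# APPENDIX

## A. Theorem Proofs

Throughout, $c,C>0$ are constants independent of $n$, and $h$ is the binary entropy. We write $d_H^2(F,G)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products and satisfies $\mathrm{TV}^2\le d_H^2\le\mathrm{KL}$.

*Side information* means a finite-valued variable that is independent of everything else given $\mathbf Y$. Posteriors and information quantities are conditional on the training labels. The lemmas apply to arbitrary sequences, so their $o(1)$ terms are uniform over any family that satisfies the hypotheses uniformly.

### A.1 Comparing Observations

Call $\mathcal O$ and $\mathcal O'$ *$\rho$-equivalent* if
$$|H(\mathbf Y\mid\mathcal O,Z)-H(\mathbf Y\mid\mathcal O',Z)|\le\rho$$
for every side information $Z$. Let $\mathcal O^Q_\tau$ be the observation that keeps each vertex pair, with all $M$ of its entries, independently with probability $\tau$. The set of kept pairs is observed.

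**Lemma 1.**

*(i) For regular graphs, $\mathcal O^Q_\tau$ and $\mathcal O^P_\tau$ are $C(\sqrt{nD}+D)$-equivalent, where $D=D(Q)$.*

*(ii) Take two conditionally independent collections of boundedly many graphs of the form (1), with one common pattern, bounded $\beta_m$, $p_m\le1/2$ and $np_m\to\infty$. Keep their pairs at rates $\tau$ and $\tau'$. If $\tau\sum\beta_m^2-\tau'\sum\beta_m'^2\to0$, the two observations are $o(n)$-equivalent, for any law of $\mathbf Y$.*

*Proof.* (i) Put $f=-\log P(\mathbf Y\mid\mathcal O_\tau,Z)$. The conditional entropy under $P$ is $E_Pf$. Under $Q$ it is $E_Qf$ minus a conditional divergence, which lies in $[0,D]$.

Fix $\mathbf Y$, $Z$ and the kept pairs; their law is the same under $P$ and $Q$. Flipping one entry of graph $m$ changes $f$ by at most the range of the log-odds of $\mathbf B_m$. This range is at most $C/\sqrt{np_m}$, which is bounded.

Under $P$, the entries are independent with variances at most $Cp_m$. Each increment of the Doob martingale of $f$ is therefore bounded and has conditional variance at most $C/n$. Hence the centered log moment generating function of $f$ is at most $Cnt^2$ for $|t|\le1$. The entropy variational inequality gives
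$$|E_Qf-E_Pf|\le D/t+Cnt,\qquad 0<t\le1.$$
Optimizing over $t$ proves (i).

(ii) Replace one observation by the other, one pair $e=\{u,v\}$ at a time. Let $\mathcal F$ contain $Z$ and the current observations on all other pairs. On the range of $\mathbf B_m$,
$$h''=-\frac{1+o(1)}{p_m(1-p_m)}.$$
So one entry on $e$ has conditional information
$$I(\mathbf Y;\mathbf A_m(e)\mid\mathcal F)=\frac{\beta_m^2}{2n}\,E\,\mathrm{Var}\big(\mathbf R(Y_u,Y_v)\mid\mathcal F\big)+o(1/n).$$
By Pinsker's inequality, conditioning on further entries of $e$ changes the expected variance by $o(1)$. The chain rule now gives the same formula for the whole observation on $e$, with $\tau\sum\beta_m^2$ in place of $\beta_m^2$. Each of the $\binom n2$ replacements therefore changes the conditional entropy by $o(1/n)$. ∎

For $\psi:[K]^r\to[0,1]$, a *$\psi$-probe* consists of $r$ independent uniform test vertices and one bit. The bit equals $1$ with probability $\psi$ evaluated at their labels.

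Given $\rho_n=o(n)$, choose integers $\ell_n\ge1$ with $\rho_n/\ell_n\to0$ and $\ell_n/n\to0$. Enumerate all rational-valued functions $\psi_1,\psi_2,\dots$, with arities $r_1,r_2,\dots$. Let $i_n\to\infty$ so slowly that $\ell_n\sum_{i\le i_n}r_i=o(n)$. The *probe data* $S$ contain, independently for each $i\le i_n$, a uniformly random number in $\{0,\dots,\ell_n-1\}$ of $\psi_i$-probes. Then $I(\mathbf Y;S)=o(n)$, and each test vertex is probed with probability $o(1)$.

**Lemma 2.** *Let $\mathbf Y$ have any law, and let $\mathcal O,\mathcal O'$ be $\rho_n$-equivalent. Draw $r$ independent uniform test vertices. Let $\Pi_r$ and $\Pi_r'$ be the posterior laws of their labels given $(\mathcal O,S)$ and $(\mathcal O',S)$. For every fixed $r$ and every continuous $\phi$,*
$$E\phi(\Pi_r)-E\phi(\Pi'_r)\to0.$$

*Proof.* Fix $\psi=\psi_i$ of arity $r$, and let $S^-$ be the probes of the other types. Given $(\mathcal O,S)$, one more $\psi$-probe carries information $Eh(\langle\psi,\Pi_r\rangle)$, minus a term that depends only on the law of $\mathbf Y$. The number of $\psi$-probes in $S$ is uniform, so by the chain rule this information also equals
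$$\ell_n^{-1}\big[H(\mathbf Y\mid\mathcal O,S^-)-H(\mathbf Y\mid\mathcal O,S^-,\ \ell_n\ \psi\text{-probes})\big].$$
Hence $Eh(\langle\psi,\Pi_r\rangle)$ and $Eh(\langle\psi,\Pi'_r\rangle)$ differ by at most $2\rho_n/\ell_n\to0$.

Pass to a subsequence along which $\Pi_r\Rightarrow\Pi$ and $\Pi_r'\Rightarrow\Pi'$. By continuity, $Eh(\langle\psi,\Pi\rangle)=Eh(\langle\psi,\Pi'\rangle)$ for all $\psi$. Put $\psi=1/3+tw$ and differentiate at $t=0$. No derivative of $h$ vanishes at $1/3$, so $\langle w,\Pi\rangle$ and $\langle w,\Pi'\rangle$ have the same moments for every $w$. Thus $\Pi$ and $\Pi'$ have the same law. ∎

**Lemma 3.** *Let $Q$ be a coupling of regular graphs with $D(Q)=o(n)$, and fix $\tau_0<1$. Suppose that, for each $\tau\in[\tau_0,1]$, an observation $\mathcal O'_\tau$ is $\rho_n$-equivalent to $\mathcal O^Q_\tau$, where $\rho_n=o(n)$. Let $S_0$ be side information with $I(\mathbf Y;S_0)=o(n)$. Then for some $\tau_n\in[\tau_0,1]$,*
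$$L_n(Q)\le L_n(\mathcal O'_{\tau_n},S_0)+o(1).$$

*Proof.* Let $Z=(S_0,S)$, with $S$ the probe data for $\rho_n$. Write $\mathcal O_\tau=\mathcal O_\tau^Q$, and let $\mathcal O^{-e}_\tau$ omit the pair $e$. Write $\mathbf A(e)$ for all the entries on $e$.

For any function $\Phi$ of the set $\mathcal K$ of kept pairs,
$$\frac d{d\tau}E\Phi(\mathcal K)=\sum_eE[\Phi(\mathcal K\cup e)-\Phi(\mathcal K\setminus e)].$$
Combining this identity with the chain rules for divergence and information gives
$$\int_0^1\sum_eE\,\mathrm{KL}\big(Q(\mathbf A(e)\mid\mathbf Y,\mathcal O_\tau^{-e})\,\|\,P(\mathbf A(e)\mid\mathbf Y)\big)\,d\tau=D(Q),\tag{2}$$
$$\int_0^1\sum_eI(Z;\mathbf A(e)\mid\mathcal O_\tau^{-e})\,d\tau\le I(\mathbf Y;Z)=o(n),\tag{3}$$
$$\int_0^1\sum_eI(\mathbf Y;\mathbf A(e)\mid\mathcal O_\tau^{-e})\,d\tau\le n\log K.\tag{4}$$
Bound (4) also holds conditionally on $Z$.

Fix $m$, and write $\mathbf R_m(e)=\mathbf R_m(Y_u,Y_v)$ for $e=\{u,v\}$. Put
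$$x_e=E_Q[\mathbf R_m(e)\mid\mathcal O^{-e}_\tau],\qquad x_e^+=E_Q[\mathbf R_m(e)\mid\mathcal O^{-e}_\tau,Z].$$
Let $G_x$ be the Bernoulli law obtained from (1) by putting $x$ in place of $\mathbf R_m(k,l)$. Regularity gives $d_H^2(G_{x_e},G_{x_e^+})\ge c(x_e-x_e^+)^2/n$.

Now compare consecutive laws in the chain
$$G_{x_e},\qquad Q(\mathbf A_m(e)\mid\mathcal O^{-e}_\tau),\qquad Q(\mathbf A_m(e)\mid\mathcal O^{-e}_\tau,Z),\qquad G_{x_e^+}.$$
By joint convexity of divergence, the first and last expected squared Hellinger distances are bounded by the summand in (2). The middle one is bounded by the summand in (3). The triangle inequality yields
$$\int_0^1\sum_eE(x_e-x_e^+)^2\,d\tau=o(n^2).$$
By Pinsker's inequality and (4), restoring the pair $e$ to either conditioning contributes only $O(n)$ to such an integral. Hence, for some $\tau=\tau_n\in[\tau_0,1]$,
$$\sum_{m,e}E\big(E[\mathbf R_m(e)\mid\mathcal O_\tau]-E[\mathbf R_m(e)\mid\mathcal O_\tau,Z]\big)^2=o(n^2).\tag{5}$$

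For the link loss, (5) gives $L_n(\mathcal O_\tau)=L_n(\mathcal O_\tau,Z)+o(1)$.

For classification, let $\Delta_v$ be the difference between the two posterior laws of the test label $Y_v$. A pair joining $v$ to a training vertex of class $l$ contributes $(\sum_k\Delta_v(k)\mathbf R_m(k,l))^2$ to (5). With high probability, every class has at least $cn$ training vertices. Since $\sum_k\Delta_v(k)=0$, affine independence gives $\sum_vE\|\Delta_v\|^2=o(n)$. The same equality of risks follows.

Up to $O(1/n)$, each Bayes risk is the expectation of a continuous function of $\Pi_1$ or $\Pi_2$. Lemma 2, applied to $(\mathcal O_\tau,S_0)$ and $(\mathcal O'_\tau,S_0)$, therefore gives
$$L_n(Q)\le L_n(\mathcal O_\tau)=L_n(\mathcal O'_\tau,Z)+o(1)\le L_n(\mathcal O'_\tau,S_0)+o(1).\qquad∎$$

### A.2 Proof of Theorem 1

The lower bound holds because $D(P)=0$.

For the upper bound, assume $\varepsilon<1$ and take a least favorable $Q$. By Lemma 1(i), Lemma 3 applies with $\mathcal O'_\tau=\mathcal O^P_\tau$ and $\tau_0=1-\varepsilon^M$. Under $P^\varepsilon$, all the entries of a pair are erased with probability $\varepsilon^M$. So $P^\varepsilon$ can be produced from $\mathcal O^P_\tau$ by further erasures whenever $\tau\ge\tau_0$. Thus $L_n(Q)\le L_n(P^\varepsilon)+o(1)$. ∎

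### A.3 Lineups

A *cell* $\mathcal Y$ is the set of labelings with given training labels and given class counts among the test vertices. It is *typical* if those counts are within $n^{2/3}$ of their means. Conditioned on a cell, $\mathbf Y$ is uniform on it.

For $\sigma=(\sigma^1,\dots,\sigma^J)\in\mathcal Y^J$, the *table* $T(\sigma)$ counts the test vertices with each label vector in $[K]^J$. The notation $T_W$ counts only the vertices in $W$. A table is *attainable* if it arises from a tuple in $\mathcal Y^J$. The tuples with a given table form one orbit under permutations of the test vertices.

We consider a single graph satisfying
$$d_H^2\big(F(k,l),F(k',l')\big)\le C/n\quad\text{for all }k,l,k',l'.\tag{6}$$
Regular graphs satisfy (6).

**Lemma 4 (exact matching).** *Fix $J$. Let $\mathbf Y$ be uniform on a typical cell, let $\mathbf A$ satisfy (6), and let $S$ be probe data or absent. Let $\sigma^1,\dots,\sigma^J$ be conditionally independent samples from the posterior given $(\mathbf A,S)$. Let $T^*$ be a random attainable table on the same space, with $E\|T(\sigma)-T^*\|_1=o(n)$. Then one can construct $\tilde\sigma\in\mathcal Y^J$ such that each $(\mathbf A,\tilde\sigma^j)$ has exactly the law of $(\mathbf A,\mathbf Y)$, and*
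$$\Pr\big(T(\tilde\sigma)=T^*\big)\to1.$$

*Proof.* We resample small batches of vertices. Each sample follows an exact Gibbs update, and the updates are coupled to move the table toward $T^*$.

*Step 1: batch updates.* Fix a large integer $b$. Constants below do not depend on $b$, and $o(1)$ refers to $n\to\infty$ with $b$ fixed. Choose $s\to\infty$ with $s=o(n)$ and $E\|T(\sigma)-T^*\|_1=o(s)$. Fix disjoint batches $W_1,\dots,W_s$ of $b$ test vertices each, and let $U$ be their union.

Let $f_{kl}$ be the density of $F(k,l)$ with respect to a common dominating measure. For a labeling $y$ and $v\in U$, define
$$g_v(k)=\prod_{u\notin U}f_{k\,y_u}(\mathbf A(v,u)),\qquad q_v(k)=\frac{\pi_kg_v(k)}{\sum_l\pi_lg_v(l)}.$$
For a batch $W$, define three laws on its labels:

- $q=\bigotimes_{v\in W}q_v$;
- $\kappa$ is $q$ conditioned to have the class counts of $y_W$;
- $\mu$ is the conditional law of $\mathbf Y_W$ given $\mathbf A$ and $\mathbf Y_{W^c}=y_{W^c}$.

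A superscript $j$ means that $y=\sigma^j$.

Suppose the entries inside $U$ that touch $W$ are replaced by independent draws from $F(1,1)$. By (6), the law of $(\mathbf Y,\mathbf A)$ changes by at most $\sqrt{Cb|U|/n}=o(1)$ in total variation. Under the new law, $\mu$ becomes $\kappa$. Hence, under the original law and at $y=\mathbf Y$,
$$E\,\mathrm{TV}(\mu,\kappa)=o(1).\tag{7}$$

*Step 2: typical batches.* We claim that there are $\eta,c_1>0$, independent of $b$, such that both of the following hold with probability at least $1-Cb^{-2}-o(1)$.

- (A) The set $G=\{v\in W:\ q_v^j(k)\ge\eta\text{ for all }j,k\}$ has at least $c_1b$ elements.
- (B) For every $j$, the law $q^j$ gives probability at least $b^{-K-2}$ to the class counts of $\sigma_W^j$.

Each $(\mathbf A,\sigma^j)$ has the law of $(\mathbf A,\mathbf Y)$, so we make the estimates at $y=\mathbf Y$. The class proportions in $U$ converge in probability to $\pi$. At a total variation cost of $o(1)$, we may therefore take $\mathbf Y_W$ to be i.i.d. from $\pi$ and independent of $\mathbf Y_{U^c}$. Then $q$ is the conditional law of $\mathbf Y_W$ given $\mathbf Y_{U^c}$ and the entries between $W$ and $U^c$. There are at most $(b+1)^K$ count vectors, which proves (B).

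Call an entry value *mild* if all the densities $f_{kl}$ are positive there and within a factor $2$ of one another. At any other value,
$$\max f_{kl}\le C\big(\sqrt{\max f_{kl}}-\sqrt{\min f_{kl}}\big)^2.$$
By (6), non-mild values thus have probability at most $C/n$ under every $F(k,l)$. For any two of the densities $f,f'$, we have $(f-f')^2/f'\le6(\sqrt f-\sqrt{f'})^2$ on mild values. Expanding the square gives
$$\int_{\rm mild}f^2/f'\le1+C/n .$$

Call $v$ mild if all its entries to $U^c$ are mild. This property depends only on $\mathbf A$. Given $\mathbf Y_{U^c}$, it has probability at least $(1-C/n)^n\ge3c_1$ for a constant $c_1>0$. By convexity, still given $\mathbf Y_{U^c}$,
$$E\Big[\frac{\mathbf 1\{v\text{ mild}\}}{q_v(k)}\Big]=\int_{\rm mild}\frac{(\sum_l\pi_lg_v(l))^2}{\pi_kg_v(k)}\le\frac1{\pi_k}\sum_l\pi_l\int_{\rm mild}\frac{g_v(l)^2}{g_v(k)}\le C.$$
So we can choose $\eta$ such that $v$ is mild with $\min_kq_v(k)<\eta$ with probability at most $c_1/(2J)$.

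These events are independent over $v\in W$ given $\mathbf Y_{U^c}$. By Hoeffding's inequality, except with probability $Ce^{-cb}$, at least $2c_1b$ vertices are mild and at most $c_1b/J$ of them have $\min_kq_v(k)<\eta$. A union bound over the $J$ samples proves (A).

*Step 3: steering.* The integer tables whose one-dimensional margins all vanish form a lattice. Fix a basis of it, and let $|X|$ be the $\ell_1$ norm of the coordinates of $X$. Let $X_t$ be the table after $t$ updates minus $T^*$.

At time $t$ we update the batch $W=W_t$. The labels on $W$ and on $U^c$ still have their initial values, so $q^j$ and $\kappa^j$ do too. Choose $\delta$ to be zero or a signed basis element, such that $|X_{t-1}+\delta|=(|X_{t-1}|-1)_+$. Then proceed as follows.

1. Draw $\xi^j\sim\kappa^j$ independently over $j$.
2. Independently for each $j$ and $v\in G$, let sample $j$ mark $v$ with probability $\eta/q_v^j(\xi_v^j)$. Let $\Gamma$ be the set of vertices marked by all the samples.
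3. Form the table
$$T'=T_\Gamma(\xi)+T_W(\sigma)-T_W(\xi)+\delta,$$
which has the same margins as $T_\Gamma(\xi)$. If $T'$ has a negative entry, replace it by $T_\Gamma(\xi)$. Let $\zeta$ equal $\xi$ off $\Gamma$, and be uniform on $\Gamma$ among the tuples with table $T'$.
4. Pass each $\zeta^j$ through a maximal coupling from $\kappa^j$ to the law $\mu^j$ of the current sample $j$. Use the results as the new labels on $W$.

We check the marginals, conditionally on the entire past. In the joint law of $\xi^j$ and its marks, a marked vertex contributes the factor $\eta$ whatever its label. The other samples' marks are independent of both. So shuffling $\xi^j$ uniformly on $\Gamma$ preserves the law $\kappa^j$. Given $\xi$ and the marks, $\zeta^j$ is exactly such a shuffle.

Hence $\zeta^j$ has law $\kappa^j$, and the new labels have law $\mu^j$. Each sample thus undergoes an exact Gibbs update. At every deterministic time, its joint law with $\mathbf A$ is that of $(\mathbf Y,\mathbf A)$.

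Call the update *successful* if $T'$ is not replaced in item 3 and no $\zeta^j$ is changed in item 4. In that case $X_t=X_{t-1}+\delta$. By (7), item 4 makes a change with probability $o(1)$.

To bound the failure in item 3, condition on $\mathbf A$, $S$ and the initial $\sigma_{W^c}$. With probability $1-o(1)$, no probe touches $W$. The initial $\sigma_W^j$ are then independent, with the laws $\mu^j$ of the initial samples. By (7), at a further cost of $o(1)$, we may give them the laws $\kappa^j$.

Now $\sigma_W$ and $\xi$ are two independent draws from $\bigotimes_jq^j$, conditioned on their class counts. Under (B), this conditioning event has probability at least $b^{-2J(K+2)}$.

Without that conditioning, $T_W(\sigma)$ and $T_W(\xi)$ are sums over independent vertices and have equal means. Also, each $v\in G$ independently lies in $\Gamma$ and carries any given label vector with probability $\eta^J$. Put $c_2=c_1\eta^J/4$. Under (A), Hoeffding's inequality gives
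$$\min T_\Gamma(\xi)\ge3c_2b,\qquad\|T_W(\sigma)-T_W(\xi)\|_\infty\le2c_2b,$$
except with probability $Ce^{-cb}$. For large $b$, these bounds imply $T'\ge0$ for every possible $\delta$.

Restoring the conditioning multiplies $Ce^{-cb}$ by at most $b^{2J(K+2)}$. So each update fails with probability at most $\varphi=Cb^{-2}+o(1)$.

*Step 4: hitting the target.* A failed update changes $|X_t|$ by at most $Cb$. Therefore
$$E|X_t|\le E|X_{t-1}|-\Pr(X_{t-1}\ne0)+Cb\varphi .$$
Summing over $t$ gives
$$\frac1s\sum_{t=0}^{s-1}\Pr(X_t\ne0)\le\frac{E|X_0|}s+Cb\varphi\le\frac Cb+o(1).$$
Take $\tilde\sigma$ to be the state at a deterministic time that minimizes $\Pr(X_t\neq0)$. Letting $b\to\infty$ slowly completes the proof. ∎

**Lemma 5 (common lineup).** *Fix a cell and a law $\nu$ on its attainable tables. Suppose that each graph $\mathbf A_m$ admits, on its own probability space, a tuple $\tilde\sigma\in\mathcal Y^J$ and a table $T^*\sim\nu$ such that*

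- *each $(\mathbf A_m,\tilde\sigma^j)$ has the law of $(\mathbf A_m,\mathbf Y)$;*
- *$\Pr(T(\tilde\sigma)\ne T^*)\le\epsilon$.*

*Draw a table from $\nu$, a uniform tuple $\mathcal L\in\mathcal Y^J$ with that table, and a uniform index $j^*\in[J]$. Put $\mathbf Y=\mathcal L^{j^*}$. Then the graphs can be added to form a coupling, conditional on the cell, with dependence at most $M(Jn\log K+\log2)$.*

*Moreover, there is an event $\mathcal E$ such that $j^*$ is uniform given $\mathcal E$, $\mathcal L$ and all the graphs. It satisfies $\Pr(\mathcal E^c)\le M\epsilon$, and $\Pr(\mathcal E^c)\le\epsilon$ if $\nu$ is a point mass.*

*Proof.* On the space of graph $m$, apply a uniform permutation of the test vertices to $(\mathbf A_m,\tilde\sigma)$. Call $\{T(\tilde\sigma)=T^*\}$ a match, and let $s_m(T^*)$ be its conditional probability given $T^*$. Given a match and $T^*$, the tuple $\tilde\sigma$ is uniform on its orbit.

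Draw one independent uniform variable $\Xi\in[0,1]$. Given $(\mathcal L,j^*,\Xi)$, generate the graphs independently as follows.

- If $\Xi\le s_m(T(\mathcal L))$, draw $\mathbf A_m$ from its conditional law given a match and $\tilde\sigma=\mathcal L$.
- Otherwise, draw it from its conditional law given no match and $\tilde\sigma^{j'}=\mathbf Y$, where $j'$ is an independent uniform index on the space of graph $m$.

The first case reproduces the law of $(\tilde\sigma^{j'},\mathbf A_m)$ restricted to a match. The second reproduces it on the complement: the two events have equal probability, and on both the labeling is uniform on the cell by symmetry. Thus $(\mathbf Y,\mathbf A_m)$ has exactly the required law.

Let $\mathcal E=\{\Xi\le\min_ms_m(T(\mathcal L))\}$. On this event no graph uses $j^*$. The two bounds on $\Pr(\mathcal E^c)$ follow from $Es_m(T^*)\ge1-\epsilon$.

Finally, convexity of divergence bounds the dependence by $\sum_mI(\mathbf A_m;\mathcal L,j^*,\Xi\mid\mathbf Y)$. Given $\mathbf Y$, graph $m$ uses only $\mathcal L$ and one bit. So each term is at most $Jn\log K+\log2$. ∎

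### A.4 Proof of Theorem 2

We first record a comparison for graphs with pattern $\mathbf R$ and diverging degrees. Let $Q$ have dependence $o(n)$ and total strength $\Lambda$. Let $\mathcal O'$ be a conditionally independent collection of total strength $\Lambda'<\Lambda$. Then
$$L_n(Q)\le L_n(\mathcal O',S_0)+o(1)\quad\text{whenever }I(\mathbf Y;S_0)=o(n).\tag{8}$$
To see this, for $\tau\in[\Lambda'/\Lambda,1]$ form $\mathcal O'_\tau$ by adding to $\mathcal O'$ a conditionally independent graph with $p=1/2$ and $\beta^2=\tau\Lambda-\Lambda'$. By both parts of Lemma 1, $\mathcal O'_\tau$ is $o(n)$-equivalent to $\mathcal O^Q_\tau$, uniformly in $\tau$. Lemma 3 now gives (8).

*The case $D_n=o(n)$.* Apply (8) to a least favorable coupling and one graph of strength $\lambda-\varepsilon$. This gives the upper bound. Apply it to one graph of strength $\lambda+\varepsilon$ and the collection $P$. This gives $\bar L_n(\lambda+\varepsilon)\le L_n(P)+o(1)$, and hence the lower bound.

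*The case $D_n/n\to\infty$.* For the upper bound, use only the strongest graph and apply (8).

For the lower bound, we may assume that all $|\beta_m|$ equal their maximum. Indeed, a weaker graph is obtained from a stronger one with the same $p_m$ and the same sign of $\beta_m$, by independently resampling a fraction of its entries from $\mathrm{Bernoulli}(p_m)$. This operation cannot increase the dependence or decrease the Bayes risk.

Fix $J$ and condition on a typical cell. By Lemma 1(ii), the graphs are pairwise $\rho_n$-equivalent, with $\rho_n=o(n)$ independent of the cell. Let $S$ be the probe data for $\rho_n$. Let $\nu_m$ be the law of the table of $J$ independent posterior samples given $(\mathbf A_m,S)$.

If there are $n_0$ test vertices, then for $z_1,\dots,z_r\in[K]^J$,
$$E\prod_{i=1}^r\frac{T(\sigma)(z_i)}{n_0}=E\prod_{j=1}^J\Pi_r(z_1^j,\dots,z_r^j).$$
By Lemma 2, all mixed moments of the normalized tables under $\nu_m$ and $\nu_1$ differ by $o(1)$. These tables lie in a fixed compact simplex. So $\nu_m$ and $\nu_1$ can be coupled at expected distance $o(n)$.

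Lemma 4 now supplies the hypotheses of Lemma 5, with $\nu=\nu_1$ and $\epsilon=o(1)$ uniformly over typical cells. Use the resulting coupling on typical cells and $P$ on the others, and call this $Q$. Its dependence is $O(n)$, which is at most $D_n$ for large $n$.

On $\mathcal E$, the true labeling is uniform on the list $\mathcal L$, even for an observer who sees $\mathcal L$ and all the graphs. The conditional risk is therefore at least the Bayes risk of the empirical distribution of $\mathcal L$.

By permutation invariance, $\mathcal L$ has the law of $J$ independent posterior samples given $(\mathbf A_1,S)$ and the cell. Each empirical one-vertex or two-vertex marginal is within $C/\sqrt J$ of the corresponding posterior marginal in expectation. Both Bayes risks are averages of bounded Lipschitz functions of these marginals.

Let $N$ be the vector of test class counts. Averaging over cells gives
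$$L_n(Q)\ge L_n(\mathbf A_1,S,N)-C/\sqrt J-o(1).$$
Since $I(\mathbf Y;S,N)=o(n)$, inequality (8) gives $L_n(\mathbf A_1,S,N)\ge\bar L_n(\lambda+\varepsilon)-o(1)$. Letting $J\to\infty$ after $n$ proves the lower bound. ∎

### A.5 Proof of Theorem 3

Under any coupling, the joint advantage is at least $\max_m\mathrm{adv}(\mathbf A_m)$. This proves necessity. Now assume that the maximum tends to zero. All estimates below are uniform in $m$, and we write $\mathbf A$ for $\mathbf A_m$.

*Step 1: posterior tables.* Let $\sigma^1,\dots,\sigma^J$ be independent posterior samples given $\mathbf A$. The set of vertices with a specified label vector in $\sigma^1,\dots,\sigma^{j-1}$ is a randomized function of $\mathbf A$. Relative to this set, $\sigma^j$ can play the role of $\mathbf Y$. Induction on $j$ gives
$$E\Big|\frac{T(\sigma)(z)}n-\prod_j\pi_{z^j}\Big|\le J\,\mathrm{adv}(\mathbf A)\qquad\text{for all }z\in[K]^J.\tag{9}$$
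The same argument applies within a cell. The right side then uses the advantage $\mathrm{adv}_x$ for $\mathbf Y$ uniform on the cell with count vector $x$.

*Step 2: condition (6) holds.* Let $f_y$ be the density of $\mathbf A$ given $\mathbf Y=y$, and let $\pi(y)$ be the prior probability of $y$. For two posterior samples,
$$\Pr(\sigma^1=y,\sigma^2=y')=\int\frac{\pi(y)f_y\,\pi(y')f_{y'}}{\sum_z\pi(z)f_z}\le\sqrt{\pi(y)\pi(y')}\int\sqrt{f_yf_{y'}} .$$
Let $\Delta$ be the largest squared Hellinger distance in (6). If all entries of the table of $(y,y')$ are at least $n\min_k\pi_k^2/2$, then at least $cn^2$ vertex pairs realize this distance. The last integral is then at most $e^{-cn^2\Delta}$.

By (9), such tables occur with probability at least $1/2$ for large $n$. Summing over $y,y'$ gives $1/2\le K^ne^{-cn^2\Delta}$. Hence $\Delta\le C/n$.

*Step 3: class counts do not help.* Let $U$ be a fixed vertex set with $|U|\ge2$, and let $\mathcal P_x$ be the law of $(\mathbf A,\mathbf Y_{U^c})$ in the cell $x$. Suppose that $x'$ is obtained from $x$ by moving one unit from class $k$ to class $l$, and that both cells are typical. We claim that
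$$\mathrm{TV}(\mathcal P_x,\mathcal P_{x'})\le C/\sqrt{|U|}.\tag{10}$$

Let $y^v$ be $y$ with $v$ relabeled from $k$ to $l$. In the cell $x$, define
$$w=\sum_{v\in U:\,Y_v=k}\min\big(1,f_{\mathbf Y^v}(\mathbf A)/f_{\mathbf Y}(\mathbf A)\big).$$
Define $w'$ in the cell $x'$ in the same way, using the reverse relabeling. The map $(y,v)\mapsto(y^v,v)$ is a bijection between the terms of the two sums. It preserves $y_{U^c}$ and $\min(f_y,f_{y^v})$. Hence the laws of $(\mathbf A,\mathbf Y_{U^c})$ in the two cells coincide after reweighting by $w/Ew$ and $w'/Ew'$.

Given $\mathbf Y=y$, each summand of $w$ has mean $\int\min(f_y,f_{y^v})$. By symmetry, this mean depends only on the cell. By (6), it is at least
$$\tfrac12\Big(\int\sqrt{f_yf_{y^v}}\Big)^2\ge c.$$
So $Ew\ge c|U|$.

The summand for $v$ depends only on the entries at $v$. A nonempty set of entries is incident in its entirety to at most two vertices. So each nonconstant component of the Hoeffding decomposition of $w$ comes from at most two summands. This gives $\mathrm{Var}(w\mid\mathbf Y)\le|U|/2$.

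The number of summands is hypergeometric, with variance at most $|U|/4$. Hence $\mathrm{Var}(w)\le|U|$, and $E|w/Ew-1|\le C/\sqrt{|U|}$. The same holds for $w'$, which proves (10).

Now fix $r>0$, and suppose that $\mathrm{adv}_x>\epsilon$ for a cell with $\|x-n\pi\|_1\le r\sqrt n$. Take a set $\hat V$ achieving more than $\epsilon$, and let $|U|=\lceil\epsilon n/8\rceil$. Dropping the vertices of $U$ changes the statistic in the definition of advantage by at most $\epsilon/4$. The truncated statistic is a $[0,1]$-valued function of $(\mathbf A,\mathbf Y_{U^c})$ and independent randomness.

By repeated use of (10), the same $\hat V$ achieves at least $\epsilon/4$ in every cell within distance $c(\epsilon)\sqrt n$ of $x$. By the central limit theorem, those cells have total probability bounded away from zero. This contradicts $\mathrm{adv}(\mathbf A)\to0$ for large $n$. Thus $\mathrm{adv}_x\to0$ uniformly over $\|x-n\pi\|_1\le r\sqrt n$.

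*Step 4: the coupling.* Fix $J$ and $r$. In each such cell, choose a deterministic attainable table $T^*=n\pi^{\otimes J}+o(n)$. One exists because $J$ independent uniform elements of the cell have such a table with high probability.

By (9) within the cell and Steps 2 and 3, Lemma 4 applies to every graph with this $T^*$ and no probes. Apply Lemma 5 with $\nu$ the point mass at $T^*$, and use $P$ on the remaining cells. Then $\Pr(\mathcal E^c)=o(1)$ on the chosen cells, however large $M$ is.

For a class $k$, consider the $J$ vectors
$$n^{-1/2}\big(\mathbf 1\{\mathcal L^j_v=k\}-\pi_k\big)_{v\in[n]},\qquad j\in[J].$$
Their Gram matrix tends to $\pi_k(1-\pi_k)I_J$. Therefore, for large $n$ and every set $\hat V$,
$$\sum_{j=1}^J\Big(\frac1n\sum_{v\in\hat V}\big(\mathbf 1\{\mathcal L_v^j=k\}-\pi_k\big)\Big)^2\le1 .$$
On $\mathcal E$, the index $j^*$ is uniform given $\mathcal L$ and the graphs. With $N$ the vector of class counts, the Cauchy–Schwarz inequality gives
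$$\mathrm{adv}(\mathbf A_1,\dots,\mathbf A_M)\le\frac K{\sqrt J}+\Pr\big(\|N-n\pi\|_1>r\sqrt n\big)+o(1).$$
Let $J$ and $r$ grow slowly with $n$, keeping $J\log K+1\le\omega_n$. The advantage tends to zero, and $D(Q)\le Mn\omega_n$. ∎

### A.6 Proofs of the Corollaries

*Corollary 1.* Theorem 1.4 of [3] states that the link risk of one two-class graph with diverging degree and strength $\lambda$ tends to $1-\gamma(\lambda)^2/\lambda^2$. The function $\gamma(\lambda)$ is continuous, because $\gamma\mapsto E\tanh^2(\gamma+\sqrt\gamma Z)$ is strictly concave [3, Section 3.2]. Let $\varepsilon\to0$ in Theorem 2. ∎

*Corollary 2.* For conditionally independent graphs, $\limsup L_n(P)<1$ when $\sum\lambda_m>1$, and $L_n(P)\to1$ when $\sum\lambda_m<1$. See [4], and Theorem 1.5 and Remark 1.8 of [5] with identical labels in all layers. Replacing the erased entries of $P^\varepsilon$ by zeros gives conditionally independent graphs of strengths $(1-\varepsilon)\lambda_m$. Part 1 follows from Theorem 1 with $\varepsilon$ small.

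One graph is uninformative when $\lambda_m\le1$ [15], and has link risk bounded below $1$ when $\lambda_m>1$ [16, 17]. If $\max\lambda_m>1$, use the strongest graph. Otherwise, apply Theorem 3 with $\omega_n=\min(n,D_n/(Mn))$. Inequality (9), applied to the joint observation, shows that the overlap of two posterior samples tends to zero. The link risk is one minus the expected squared overlap, up to $O(1/n)$, so it tends to $1$. This proves part 2. ∎
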